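# How Much Can History Shorten Burn-In? Tight Query Bounds for Sampling Networks with Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler that samples a network through neighborhood queries normally pays for the burn-in of a random walk. Zhou, Zhang and Das proposed to reduce this cost by using the history of the crawl. We determine how much history can save, up to logarithmic factors, on networks whose bottlenecks have a given width.

Suppose that a graph has $m$ edges, and that every cut of conductance below a small constant contains at least $W$ edges. The optimal worst-case number of queries for drawing a stationary sample from one seed is
$$\tilde\Theta\big(\min\{(m/W)^2,\ m/W^{2/3}\}\big).$$
The random walk is therefore optimal for $W\ge m^{3/4}$, and history gives a polynomial saving below this threshold. At $W=\sqrt m$ the walk can need $\tilde\Omega(m)$ distinct queries, while $\tilde\Theta(m^{2/3})$ is optimal.

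Our algorithm, Interlaced Random Walk (IRW), reveals a connected Poisson family of short stationary walks by running them both backward and forward from edges already visited. The lower bound holds for every adaptive crawler, including those that find many cycles.

## 1. Introduction

### 1.1 Motivation

A third party usually sees a social network through one operation: submit a known user and receive that user's neighbors. Queries are rationed, while storage and local computation are cheap. Zhou, Zhang and Das [1] observed that a memoryless random walk makes poor use of this situation. They asked for a history-aware replacement with the same target distribution and a lower query cost.

This paper studies the limit of that program. If a crawler may use its entire history in any way, how many queries does it need for its first valid sample?

### 1.2 Existing Techniques and Their Problems

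The circulated walks of [1], non-backtracking walks [2] and self-repellent walks [3, 4] are analyzed mainly as the number of steps tends to infinity on a fixed graph. In that limit the whole graph has been downloaded. To our knowledge, the best general guarantee for the first sample has remained the smaller of the mixing time and the cost of reading the graph. Lower bounds in terms of the mixing time [5] show that walks are sometimes optimal.

However, mixing time combines two different costs. Consider a chain of $L$ communities. A crawler must pass through about $L$ of them, but a random walk makes about $L^2$ crossings because it has no sense of direction. History might remove this second cost, although no single query tells the crawler which way is forward.

### 1.3 Our Idea: Interlacing Walks with the History

Imagine starting walks of length $T$ at independent stationary positions. Two such walks in a well-connected region of $T^2$ edges are likely to meet. So about $m/T^2$ walks, of total length $m/T$, might form a connected network that is quickly hit from everywhere.

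A crawler cannot choose these starting positions. But by reversibility, it can generate the walks *passing through* a visited edge, running each one backward and forward from that edge. If the family is connected, the crawler reveals all of it in this way.

We show that a bottleneck of $W$ edges is crossed by at least about $W\sqrt T/T^2$ of the walks. We can therefore take $T\approx W^{2/3}$.

### 1.4 Summary of Contributions

Call a graph *$(\alpha,W)$-connected* if every cut of conductance below $\alpha$ has at least $W$ edges.

**Theorem 1.** *Fix $0<\alpha\le1/48$ and let $1\le W\le M$. Consider the $(\alpha,W)$-connected graphs with between $M/5$ and $M$ edges. On this class, the optimal worst-case expected query cost of sampling within total variation distance $1/4$ of the stationary distribution is*
$$\tilde\Theta\big(\min\{(M/W)^2,\ M/W^{2/3}\}\big).$$

The worst-case numbers of distinct queries compare as follows, up to logarithmic factors.

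| Bottleneck width | Lazy simple random walk | Optimal crawler |
|---|---|---|
| $W\le m^{1/2}$ | $m$ | $m/W^{2/3}$ |
| $m^{1/2}\le W\le m^{3/4}$ | $(m/W)^2$ | $m/W^{2/3}$ |
| $W\ge m^{3/4}$ | $(m/W)^2$ | $(m/W)^2$ |

- IRW has a finite-budget guarantee on every connected graph (Theorem 2).
- For every $\alpha$, it draws $N$ independent samples with $\tilde O\big(m/(\alpha W^{2/3})+\sqrt{Nm/\alpha^3}\big)$ queries (Theorem 3).
- The matching lower bound (Theorem 4) holds beyond the birthday scale $\sqrt m$, where crawlers do find cycles.
- A version of IRW needs only a query budget. On every graph it costs at most a polylogarithmic factor more than the mixing time (Section 5).

### 1.5 Paper Organization

Section 2 fixes the model. Section 3 develops IRW, and Section 4 proves the lower bound. Section 5 discusses unknown parameters, aggregates and limitations. Sections 6 and 7 give related work and conclusions.

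## 2. Preliminaries

### 2.1 Access Model

Let $G=(V,E)$ be a connected simple graph with $m$ edges. Write $k_v$ for the degree of $v$, $\mathrm{vol}(U)=\sum_{v\in U}k_v$, and $\pi(v)=k_v/2m$. A *crawler* starts with the identifier of a seed node. A query on a node returns the identifiers of its neighbors. The crawler may query or output only nodes whose identifiers it has seen.

**Definition 1 [$(\alpha,W)$-connected graph].** For $0<\alpha\le1$, the graph is $(\alpha,W)$-connected if
$$e(U,V\setminus U)\ge\min\{\alpha\,\mathrm{vol}(U),\,W\}\qquad\text{whenever }\mathrm{vol}(U)\le m.$$

Every connected graph is $(1,1)$-connected, so we may assume $W\ge1$.

The definition allows any number of expanding communities, of any sizes and in any arrangement. Suppose each community has internal conductance at least $\alpha$, with volumes measured in $G$. Suppose also that each cut splitting no community has at least $W$ edges. Then $G$ is $(\alpha,\alpha W/2)$-connected.

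To see this, take a cut $(U,V\setminus U)$ and move the smaller part of each community across it. Let $\mu$ be the volume moved. The original cut has at least $\alpha\mu$ edges. If the new cut is trivial, then $\mu\ge\mathrm{vol}(U)$. Otherwise the original cut also has at least $W-\mu$ edges.

### 2.2 Random Walk

**Definition 2 [Edge walk].** The *states* are the edges of $G$. A step chooses a uniform endpoint of the current edge, and then a uniform edge at that endpoint:
$$P(x,y)=\sum_{v\in x\cap y}\frac1{2k_v}.$$

A step costs at most one query, and the chosen endpoints form the lazy simple random walk. The matrix $P$ is symmetric, stochastic and positive semidefinite. A uniform endpoint of a uniform state has law $\pi$.

The *length* of a walk is its number of states. We write $\tau_A\ge0$ for the hitting time of $A\subseteq E$. Inner products use counting measure, and
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}P(x,y)(f(x)-f(y))^2,\qquad \partial S=\mathcal E(1_S).$$

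**Lemma 1.** *If $G$ is $(\alpha,W)$-connected, then $\partial S\ge\frac14\min\{\alpha|S|,\ \alpha(m-|S|),\ W\}$ for all $S\subseteq E$.*

*Proof.* Let $s_v$ count the edges of $S$ at $v$, and put $D=\sum_v\min\{s_v,k_v-s_v\}$. Then
$$\partial S=\sum_v\frac{s_v(k_v-s_v)}{2k_v}\ge \frac D4.$$
Let $U=\{v:s_v>k_v/2\}$. Each edge leaving $U$ is counted in $D$ at one of its endpoints, so $e(U,V\setminus U)\le D$. Also $|\mathrm{vol}(U)-2|S||\le D$.

Put $s=\min\{|S|,m-|S|\}$. If $D\ge s$ we are done. Otherwise both $U$ and its complement have volume at least $s$, and Definition 1 gives $D\ge\min\{\alpha s,W\}$. ∎

**Definition 3 [Collision number].** Let $g_T=\sum_{t=0}^{T-1}P^t$ and $B_T=\max_x g_T^2(x,x)$.

Thus $B_T$ is the largest expected number of coincidences between two independent walks of length $T$ with a common start. Each row of $g_T$ sums to $T$, so $\max\{1,T^2/m\}\le B_T\le T^2$. The next lemma is a standard Nash-type estimate (compare [12]).

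**Lemma 2.** *If $G$ is $(\alpha,W)$-connected, then for all $x$ and $t\ge1$,*
$$P^{2t}(x,x)\le\max\Big\{\frac8m,\ e^{-\alpha^2t/128},\ \frac{32}{W\sqrt t}\Big\}.\tag{1}$$
*Consequently $B_T=O\big(\alpha^{-3}\log^{3/2}(2/\alpha)+T^{3/2}/W+T^2/m\big)$.*

*Proof.* Put $f=P^t1_x$ and $y_t=\|f\|^2=P^{2t}(x,x)$. The sequence $y_t$ is nonincreasing. Suppose $y_t\ge8/m$, and let $u=(f-y_t/4)_+$. The support of $u$ has size at most $4/y_t\le m/2$, and $\|u\|^2\ge y_t/2$.

By Lemma 1, every subset $S$ of this support has $\partial S\ge\varphi|S|$, where $\varphi=\frac14\min\{\alpha,Wy_t/4\}$. Integrating over the level sets of $u^2$ and applying Cauchy–Schwarz gives
$$\varphi\|u\|^2\le\tfrac12\sum_{z,z'}P(z,z')\,|u(z)^2-u(z')^2|\le\sqrt{2\mathcal E(u)}\,\|u\|.$$
Hence $\mathcal E(f)\ge\mathcal E(u)\ge\varphi^2y_t/4$. Since $P^2\preceq P$, we get $y_{t+1}\le y_t-\mathcal E(f)\le(1-\varphi^2/4)y_t$.

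So each step either multiplies $y_t$ by at most $1-\alpha^2/64$, or increases $y_t^{-2}$ by at least $W^2/512$. One alternative occurs in at least half of the steps. This proves (1).

Applying (1) also with $\alpha=W=1$ yields
$$y_t\le\frac8m+\frac{32}{W\sqrt t}+\min\Big\{e^{-\alpha^2t/128},\frac{32}{\sqrt t}\Big\}.$$
Insert this in $\|g_T1_x\|\le\sum_{t<T}\sqrt{y_t}$. In the minimum, use the second term for $t\le512\alpha^{-2}\ln(2/\alpha)$ and the first term afterward. ∎

### 2.3 Performance Measures for Sampling

**Query cost** is the number of distinct nodes queried, as in [1]. Our bounds for IRW also hold for the total number of walk steps.

**Sampling bias** is total variation distance in the lower bound. IRW meets the stronger requirement of small relative error at every node. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in the parameters.

## 3. IRW: Interlaced Random Walk

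### 3.1 Main Idea and Justification

**Definition 4 [Soup].** The *soup* of rate $\lambda$ and length $\ell$ is the Poisson process on paths $\gamma\in E^\ell$ with intensity
$$\nu(\gamma)=\lambda\prod_{i=1}^{\ell-1}P(\gamma_i,\gamma_{i+1}).$$

Equivalently, each state starts a Poisson($\lambda$) number of independent walks of length $\ell$. This is a fixed-length version of Bowen's finitary random interlacements [9]. IRW has two routines.

**GROW$(\lambda,\ell)$** reveals the part of the soup that is attached to the seed.

1. Run a walk of length $\ell$ from an edge at the seed, and put its states in a queue. Set $A=\emptyset$.
2. While the queue contains a state $x\notin A$, make a Poisson($\lambda\ell$) number of proposals at $x$. Put the states of all completed proposals in the queue, and add $x$ to $A$.
3. Return $A$.

A *proposal* chooses $i\in\{1,\dots,\ell\}$ uniformly and sets $\gamma_i=x$. In round $s=1,2,\dots$ it draws $\gamma_{i-s}$ from $P(\gamma_{i-s+1},\cdot)$ and $\gamma_{i+s}$ from $P(\gamma_{i+s-1},\cdot)$, omitting indices outside $[1,\ell]$. It is abandoned as soon as a new state lies in $A$, or a new state on the left equals $x$.

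**DRAW$(A,\ell)$** produces a sample. A *trial* chooses $a\in A$ and $s\in\{0,\dots,\ell-1\}$ uniformly, and walks $s$ steps from $a$. It is abandoned if a step lands in $A$. DRAW repeats trials until one is completed, and outputs a uniform endpoint of its last state.

**Intuitive justification.** Read backward, a completed trial is a walk stopped on first hitting $A$. If nearly every walk hits $A$ within $\ell$ steps, all states are nearly equally likely to end a completed trial. The main task is to prove that GROW finds such a set.

### 3.2 Theoretical Analysis

**The two routines.** We first identify their output and cost.

**Lemma 3.** *GROW can be coupled with a soup, independent of its initial walk, so that $A$ is the union of that walk and all soup paths joined to it by chains of intersecting paths. Its expected number of steps is at most $\ell+2\lambda m\ell(2+\ln\ell)$.*

*Proof.* Think of each proposal as sampled in full and then inspected round by round. By symmetry of $P$, the proposals at $x$ form a Poisson process on pairs $(\gamma,i)$ with $\gamma_i=x$, with intensity $\nu(\gamma)$. A pair is completed exactly when $\gamma$ avoids $A$ and $i$ is the first occurrence of $x$.

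The completed paths are therefore a soup restricted to paths that contain $x$ and avoid $A$. These sets of paths are disjoint for successive $x$. Independence of Poisson counts gives the coupling.

Given the past, the expected cost of processing $x$ is a function $c(x,A)$. It suffices to bound $\sum_jc(x_j,\{x_1,\dots,x_{j-1}\})$ for every fixed ordering $x_1,\dots,x_m$ of the states.

Fix a path $\gamma$. Position $i$ survives $s$ rounds only if it is the leftmost position, within distance $s$ of $i$, holding the earliest state in the ordering. Two positions at distance at most $s$ cannot both survive. So at most $\lceil\ell/(s+1)\rceil$ positions enter round $s+1$.

All positions of $\gamma$ together thus use at most $2\ell(2+\ln\ell)$ steps. The total intensity is $\lambda m$. ∎

**Lemma 4.** *DRAW ends at state $x$ with probability proportional to $\mathbb P_x(\tau_A<\ell)$. Its expected number of steps is at most $\ell$.*

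*Proof.* Reversing paths shows that a trial is completed at $x$ with probability
$$\frac1{|A|\ell}\sum_{a\in A}\sum_{s<\ell}\mathbb P_a(X_s=x;\ X_1,\dots,X_s\notin A)=\frac{\mathbb P_x(\tau_A<\ell)}{|A|\ell}.\tag{2}$$
The expected number of steps in a trial is at most $|A|^{-1}\sum_a\sum_{s<\ell}\mathbb P_a(X_1,\dots,X_s\notin A)$. This equals $\ell$ times the completion probability. Wald's identity finishes the proof. ∎

**Walks are easy to hit.** Fix an integer $T\ge1$.

**Definition 5 [Reach and crossing strength].** The *reach* of $C\subseteq E$ is $\sum_y\mathbb P_y(\tau_C<T)$. Put
$$R_T=\frac{T^2}{8B_T},\qquad \beta_T=\min\{\partial S:\ R_T/4\le|S|\le m-R_T/4\},$$
where an empty minimum is infinite. The *crossing strength* is $\Lambda_T=\min\{R_T,\ \beta_T\sqrt T\}$.

Lemma 1 with $\alpha=W=1$ gives $\beta_T\ge1/4$. Hence $1/8\le\Lambda_T\le\min\{m,T^2\}$.

**Lemma 5.** *From any start, the set visited by a walk of length $JT$ has reach at least $R_T$ with probability at least $1-2^{-J}$.*

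*Proof.* By the Markov property it suffices to take $J=1$. Let $\mu(z)$ count the visits of the walk to $z$. Then
$$\mathbb E\langle\mu,g_T\mu\rangle\le2\sum_{s<T}\sum_{j<T}\mathbb E\,g_T(X_s,X_{s+j})=2\sum_{s<T}\mathbb E\,g_T^2(X_s,X_s)\le2TB_T.$$
So $\langle\mu,g_T\mu\rangle\le4TB_T$ with probability at least $1/2$. Fix such a $\mu$, and let $Z=\sum_{t<T}\mu(Y_t)$ for an independent walk $Y$. We have
$$\sum_y\mathbb E_yZ=T^2,\qquad\sum_y\mathbb E_yZ^2=\sum_{s,t<T}\langle\mu,P^{|s-t|}\mu\rangle\le8T^2B_T.$$
Cauchy–Schwarz gives $\sum_y\mathbb P_y(Z>0)\ge T^4/(8T^2B_T)=R_T$. ∎

**Many walks join any two parts.** Suppose two sets together are hit quickly from everywhere. Either their regions of attraction overlap substantially, or a cut separates these regions. In the second case, diffusion widens the cut into a zone of at least about $\beta_T\sqrt T$ states from which both sets can be hit. The next lemma makes this precise.

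**Lemma 6.** *Let $J\ge\log_2(1024m)$ be an integer and let $\ell\ge16J^2T$. Suppose $C$ and $C'$ each have reach at least $R_T$, and $\mathbb P_x(\tau_{C\cup C'}\ge JT)\le1/8$ for every $x$. Then*
$$\sum_y\mathbb P_y(\text{a walk of length $\ell$ meets both $C$ and $C'$})\ge\Lambda_T/64.$$

*Proof.* Put $t=8JT$ and $\theta=t/(t+1)$. Define $a(x)=\mathbb E_x\theta^{\tau_C}$ and $a'(x)=\mathbb E_x\theta^{\tau_{C'}}$. Since $\theta^{JT}\ge7/8$, the hypotheses give
$$a+a'\ge3/4,\qquad\sum_xa(x)\ge R_T/2,\qquad\sum_xa'(x)\ge R_T/2.$$
Let $D=\sum_{x:\,a(x)<1/2}a(x)$. Then $\langle a,a'\rangle\ge D/4$. Steps 1 and 2 show that $\langle a,a'\rangle\ge\Lambda_T/32$.

**Step 1. One side is small.** If $|\{a\ge1/2\}|<R_T/4$, then $D\ge R_T/4$. If $|\{a\le1/4\}|<R_T/4$, then $\sum_{a>1/4}a'\ge R_T/4$. In both cases $\langle a,a'\rangle\ge R_T/16$.

**Step 2. Both sides are large.** In the remaining case, $\partial\{a>s\}\ge\beta_T$ for all $s\in[1/4,1/2)$. Let $F=\min\{a,1/2\}$.

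The function $1/2-F$ vanishes on $C$, and $(P-I)a=a/t$ outside $C$. Since $F$ is a nondecreasing 1-Lipschitz function of $a$,
$$\mathcal E(F)\le\langle F,(I-P)a\rangle=\langle\tfrac12-F,(P-I)a\rangle\le\frac D{2t}.$$
In the sums below, $(x,y)$ ranges over pairs with $F(x)<F(y)$. Every such $x$ has $a(x)<1/2$. Integrating over level sets and applying Cauchy–Schwarz,
$$\begin{aligned}\frac3{16}\beta_T&\le\int_0^{1/2}2s\,\partial\{F>s\}\,ds=\sum P(x,y)\big(F(y)^2-F(x)^2\big)\\&=2\sum P(x,y)F(x)\big(F(y)-F(x)\big)+\mathcal E(F)\\&\le2\sqrt{D/2}\,\sqrt{\mathcal E(F)}+\mathcal E(F)\le\frac{3D}{2\sqrt t}.\end{aligned}$$
Thus $D\ge\beta_T\sqrt t/8$, and $\langle a,a'\rangle\ge\beta_T\sqrt T/32$.

**Step 3. Joining two walks.** Split a path at position $Jt$. By symmetry, its two parts are independent walks from the state at that position. Since $\ell\ge2Jt$, the sum in the lemma is at least
$$\sum_x\mathbb P_x(\tau_C<Jt)\,\mathbb P_x(\tau_{C'}<Jt).$$
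As $\theta^t\le1/2$, we have $\mathbb P_x(\tau_C<Jt)\ge a(x)-2^{-J}$, and likewise for $C'$. The sum is therefore at least $\Lambda_T/32-2m2^{-J}\ge\Lambda_T/64$. ∎

**Sampling distribution and efficiency.** We can now analyze IRW on an arbitrary graph.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $G$ be connected, let $0<\delta\le1/8$, and let $J\ge C_0\log(m/\delta)$ be an integer. Suppose that, for some $T$,*
$$\lambda\ge384J/\Lambda_T,\qquad\ell\ge16J^2T.$$
*With probability at least $1-\delta$, GROW returns a set $A$ such that $\mathbb P_x(\tau_A\ge\ell)\le\delta$ for all $x$. Given such an $A$, calls to DRAW are independent and return each node $v$ with probability $(1\pm2\delta)\pi(v)$.*

*With the smallest permitted parameters, $N$ samples take $\tilde O(mT/\Lambda_T+NT)$ steps in expectation.*

*Proof.* Let $\lambda_0=128/\Lambda_T$. The soup contains independent soups $\Pi_0$ of rate $J\lambda_0$ and $\Pi_1,\dots,\Pi_{2J}$ of rate $\lambda_0$ each. Let $U$ be the union of the paths of $\Pi_0$. The expected number of these paths is at most $1024Jm$.

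**Step 1. The set $U$ is hit quickly.** Consider a fixed set of reach at least $R_T$. The number of $\Pi_0$-paths meeting it is Poisson with mean at least $J\lambda_0R_T\ge128J$. Lemma 5 therefore gives
$$\mathbb E\,\mathbb P_x(\tau_U\ge JT)\le2^{-J}+e^{-128J}\le2^{1-J}.$$
By Markov's inequality, Lemma 5 and union bounds, the following all hold except with probability $O(Jm2^{-J}/\delta)$:

- $\mathbb P_x(\tau_U\ge JT)\le\delta$ for every $x$;
- every $\Pi_0$-path has reach at least $R_T$;
- the initial walk of GROW meets $U$.

Condition on $\Pi_0$ and the initial walk, and assume these properties.

**Step 2. The paths of $\Pi_0$ become connected.** Group them into classes, according to connection by chains of intersecting paths in $\Pi_0\cup\dots\cup\Pi_j$. Let $n_j$ be the number of classes, and suppose $n_j\ge2$.

Let $C$ be the union of the paths in one class, and $C'$ the union of the other $\Pi_0$-paths. By Lemma 6, the number of $\Pi_{j+1}$-paths meeting both is Poisson with mean at least $2$. So each class merges with another with probability at least $1-e^{-2}$.

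The conditional expectation of $n_{j+1}$ is thus at most $\frac12(1+e^{-2})n_j\le0.57n_j$. Consequently $\mathbb E(n_{j+1}-1)\le0.57\,\mathbb E(n_j-1)$, and $\mathbb P(n_{2J}>1)\le n_02^{-J}$.

**Step 3. Conclusion.** If $n_{2J}=1$, Lemma 3 gives $A\supseteq U$. The total failure probability is $O(Jm2^{-J}/\delta)$, which is at most $\delta$ for large $C_0$. Lemma 4 gives the sampling distribution. Lemmas 3 and 4 give the cost. ∎

### 3.3 Algorithm IRW

```
Algorithm 1: Interlaced Random Walk
Input: seed, α, W, N, δ, and m up to a constant factor
  T ← ⌈ min{ W^(2/3) / α², sqrt(m / (N α³)) } ⌉
  J ← ⌈ C · log(m/δ) ⌉
  ℓ ← 16 J² T
  λ ← C · J · log^(3/2)(2/α) / (α³ T²)
  A ← GROW(λ, ℓ)
  output the results of N calls to DRAW(A, ℓ)
```

Here $C$ is a sufficiently large constant. If $N>\alpha m$, we instead read the whole graph, which is within the bound below.

**Theorem 3.** *On an $(\alpha,W)$-connected graph, Algorithm 1 has the sampling guarantee of Theorem 2 and expected query cost*
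$$\tilde O\Big(\frac m{\alpha W^{2/3}}+\sqrt{\frac{Nm}{\alpha^3}}\Big).$$

*Proof.* The choice of $T$ makes both $T^{3/2}/W$ and $T^2/m$ of order at most $\alpha^{-3}$. By Lemma 2, $R_T=\Omega(R)$, where $R=\alpha^3T^2/\log^{3/2}(2/\alpha)$.

Since $N\le\alpha m$ and $W\ge1$, we have $T=\Omega(\alpha^{-2})$. Lemma 1 now gives
$$\beta_T\sqrt T\ge\tfrac14\min\{\alpha\sqrt T\,R_T/4,\ W\sqrt T\}=\Omega(R).$$
So $\Lambda_T=\Omega(R)$, and Theorem 2 applies. By Lemmas 3 and 4, the cost is $\tilde O(m/(\alpha^3T)+NT)$, which is the stated bound. ∎

**Time and space complexity.** IRW stores $A$ and the queue in dictionaries. Apart from receiving and caching neighbor lists, its expected time and space obey the same bound.

## 4. A Lower Bound for Every Crawler

### 4.1 Basic Idea

The hard instance is a chain of random bipartite layers. A crawler cannot see whether an edge leads forward or backward. It learns about direction by noticing whether two routes end at the same node.

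We show that $q$ queries amount to about $q^2/W$ tests of whether two nodes lie in the same layer. A reflection argument then limits the crawler's progress to about $\sqrt q+q^2/W$ layers. With $q\approx W^{2/3}$, each layer costs about $W^{1/3}$ queries.

**Definition 6 [Layered graph].** Given $1\le W\le M$ with $M$ large, put
$$d=\lceil100\ln M\rceil,\qquad w=\max\{2d,\lceil8W/d\rceil\},\qquad L=2\lfloor M/(4dw)\rfloor.$$
The nodes are pairs $(i,c)$, with *layer* $i\in\{0,\dots,L\}$ and *color* $c\in\{1,\dots,w\}$. Nodes in consecutive layers are joined independently with probability $p=d/w$. Identifiers are assigned by a uniformly random permutation, and neighbor lists are sorted by identifier. The seed is $(0,1)$.

If $L=0$, then $M/W$ is at most polylogarithmic and the lower bounds below are trivial. We assume $L\ge2$. Then $L=\tilde\Theta(M/W)$ and $w=\tilde\Theta(W)$.

### 4.2 Theoretical Analysis

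**Lemma 7.** *With probability $1-o(1)$, the layered graph has the following properties. It is $(1/48,W)$-connected, it has between $M/5$ and $M$ edges, its degrees are at most $4d$, and the layers $i\ge L/2$ have stationary mass at least $0.4$.*

*Proof.* Let $G_i$ be the bipartite graph on layers $i-1$ and $i$. A set of $s\le w$ nodes of $G_i$, with $s_1$ and $s_2$ in the two layers, has $ws-2s_1s_2\ge ws/2$ potential boundary edges. By Chernoff's bound, it has fewer than $ds/4$ actual ones with probability at most $e^{-ds/16}\le M^{-6s}$.

By a union bound, with probability $1-o(1)$ this happens for no set. Similarly, all degrees are at most $4d$, and every $G_i$ has $(1\pm0.1)dw$ edges. The claims about size and stationary mass follow.

Now let $\mathrm{vol}(U)\le m$, and put $u_i=|U\cap V(G_i)|$. Then
$$e(U,V\setminus U)\ge\frac d4\sum_i\min\{u_i,2w-u_i\}.$$
If all $u_i\le3w/2$, this is at least $d|U|/12\ge\mathrm{vol}(U)/48$. If all $u_i\ge w/2$, apply the same argument to the complement. Otherwise some $u_i$ lies in $[w/2,3w/2]$, because $|u_{i+1}-u_i|\le w$. The cut then has at least $dw/8\ge W$ edges. ∎

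**Reflecting heights.** The next lemma bounds the value of knowing that certain pairs of nodes lie in different layers. The key observation is that each such pair obstructs reflection at only one level, its midpoint.

**Lemma 8.** *Let $H$ be a finite graph with a set $Z$ of roots and at most $\kappa$ designated pairs of nodes. Let $v$ be joined to $Z$ by a path of at most $q$ edges. Take positive integers $b$ and $K\ge\max\{\sqrt{8q},12\kappa\}$, and put $r=4Kb+4$.*

*Let $\Omega$ be the set of functions $h:V(H)\to\{0,\dots,r-1\}$ that vanish exactly on $Z$, change by exactly one across each edge, and take different values on each designated pair. If $\Omega\ne\emptyset$ and $h$ is uniform on $\Omega$, then*
$$\mathbb P(h(v)=r-1)\le2^{-b}.$$

*Proof.* **Step 1. An involution at each level.** Fix $j\in[r/2,r-1]$ and make the following definitions.

- A node $x$ is *$j$-deep* if $|h(x)-j|\ge r-j$. Equivalently, $h(x)\le2j-r$. All roots are $j$-deep.
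- The *blocks* are the components of $H$ after deleting the nodes of height $j$. Each lies entirely above or entirely below $j$.
- A designated pair $\{x,y\}$ is *tight* if $|h(x)-j|=|h(y)-j|$. Then $h(x)+h(y)=2j$, with one end above $j$ and one below.
- A block is *frozen* if it contains a $j$-deep node, or is linked to such a block through a chain of tight pairs.

Let $n_j$ be the number of tight pairs. Then $\sum_jn_j\le\kappa$.

Let $\sigma_j$ replace $h$ by $2j-h$ on all unfrozen blocks. The new heights lie in $[1,r-1]$, and all edge conditions persist. The two ends of a tight pair are reflected together or not at all, and no other designated pair can become equal. So $\sigma_j$ maps $\Omega$ to itself. The four definitions depend only on $|h-j|$, so $\sigma_j$ is an involution.

**Step 2. Counting necessary crossings.** Consider all walks in $H$ from a $j$-deep node to $v$. Let $X_j$ be the least possible number of steps from height $j$ to $j+1$. Let $Y_j$ be the least possible number of steps from $j$ to $j-1$. Put $A_j=\{X_j\ge1\}$ and $a_j=\mathbb P(A_j)$.

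Let $j>r/2$. A walk attaining $X_{j-1}$ starts at a $j$-deep node. Its steps from $j-1$ to $j$ exceed its steps from $j$ to $j-1$ by exactly $1[h(v)\ge j]$. Hence
$$Y_j\le X_{j-1}-1[h(v)\ge j].\tag{3}$$
If $X_{j-1}=0$, this walk never reaches height $j$. Thus $A_j\subseteq A_{j-1}$.

Next we claim that
$$X_j(h)\le Y_j(\sigma_jh)+n_j1_{A_j}.\tag{4}$$
This is trivial outside $A_j$. A frozen block above $j$ contains no deep node, so it contains the upper end of a tight pair. There are therefore at most $n_j$ such blocks.

Take a walk attaining $Y_j(\sigma_jh)$. By shortcuts inside blocks, we can make it enter each frozen upper block at most once, without adding an entry into any block. Every entry into an unfrozen upper block of $h$ is a step from $j$ to $j-1$ under $\sigma_jh$. This proves (4).

Finally, suppose that $A_j$ holds, $n_j=0$ and $h(v)<j$. The block of $v$ contains no deep node, since otherwise $X_j=0$. It is therefore unfrozen, and $(\sigma_jh)(v)>j$. As $\sigma_j$ preserves the uniform measure,
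$$a_j\le2\,\mathbb P(h(v)\ge j)+\mathbb E[n_j1_{A_j}].\tag{5}$$

**Step 3. Summing over levels.** Taking expectations in (3) and (4) and using (5), we get
$$a_j\le2(\mathbb EX_{j-1}-\mathbb EX_j)+3\,\mathbb E[n_j1_{A_j}].$$
Summing over $j>k$ gives, for every $k\ge r/2$,
$$\sum_{j=k+1}^{r-1}a_j\le2\,\mathbb EX_k+3\kappa a_k.\tag{6}$$
The given path from $Z$ to $v$ shows that $\sum_{k\ge i}X_k\le q\,1_{A_i}$. For $r/2\le i\le r-2-2K$, sum (6) over $k=i,\dots,i+K-1$. Since the $a_j$ are nonincreasing,
$$K^2a_{i+2K}\le(2q+3\kappa K)\,a_i\le\tfrac12K^2a_i.$$
Iterating $b$ times from $i=r/2$ gives $a_{r-2}\le2^{-b}$. The event $h(v)=r-1$ implies $A_{r-2}$. ∎

**Theorem 4.** *Suppose a crawler samples within total variation distance $1/4$ of $\pi$ on every graph with the properties in Lemma 7. Then on some such graph its expected query cost is $\tilde\Omega(\min\{(M/W)^2,M/W^{2/3}\})$.*

*Proof.* For a small absolute constant $c>0$, put
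$$q=\big\lfloor\min\{(w/d^2)^{2/3},\ c(L/\ln M)^2\}\big\rfloor.$$
If $q=0$, the claimed bound is $\tilde\Omega(L)$, which holds because reaching layer $L/2$ takes $L/2$ queries. Otherwise set
$$\kappa=200\sqrt q,\qquad K=\lceil12\kappa\rceil,\qquad b=\lceil\log_2(40q)\rceil,\qquad r=4Kb+4.$$
Then $r=O(\sqrt q\log M)$, and $r\le L/2$ for small $c$. Fix the crawler's random bits and run it on the random layered graph.

**Step 1. Phases.** For $0\le i<i_0:=\lfloor L/(2r)\rfloor$, phase $i$ begins when a node of layer $ir$ is first seen. It ends when a node of layer $(i+1)r$ is first seen.

Condition on all edges and identifiers in layers $0,\dots,ir$. These determine the run before phase $i$. The remaining edges are still independent, and the remaining identifiers are uniformly arranged.

Measure heights from layer $ir$, and call that layer $Z$. Call a seen node *new* if its height is positive. The *transcript* consists of the answers in this phase, together with the colors of the new nodes. We show that the phase ends within $q$ queries with conditional probability at most $1/20$.

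**Step 2. Few new nodes share a color.** For this step, condition also on all identifiers. A first query to a node reveals each unseen node of positive height in an adjacent layer independently with probability $p$. So $q$ queries reveal at most $2dq$ new nodes in expectation.

If $s$ new nodes are known, the next query creates at most $2ps+wp^2$ pairs of equally colored new nodes in expectation. The expected number of such pairs within the first $q$ queries of the phase is therefore at most
$$q(4dqp+wp^2)\le5d^2q^2/w\le5\sqrt q.$$
It exceeds $\kappa$ with probability at most $1/40$.

**Step 3. The conditional law of the heights.** Condition on a transcript of fewer than $q$ queries with at most $\kappa$ such pairs, and on the phase not having ended. Let $H$ be the revealed graph on $Z$ and the new nodes. Designate the pairs of equally colored new nodes.

The possible height assignments are exactly the set $\Omega$ of Lemma 8. Each places the new identifiers at distinct positions, so the identifier permutation gives all assignments equal weight.

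Let $Q$ be the set of queried nodes of $H$. Under an assignment $h$, the number of potential edges whose status the transcript determines is
$$w|Q\cap Z|+2w|Q\setminus Z|-\#\{\{x,y\}\subseteq Q:|h(x)-h(y)|=1\}.$$
The number of these that are present does not depend on $h$. Hence the conditional probability of $h\in\Omega$ is proportional to
$$\prod_{\{x,y\}\subseteq Q}\Big(1+\frac p{1-p}\,1\big[|h(x)-h(y)|=1\big]\Big).$$
Expanding the product expresses this law as a mixture of the uniform laws in Lemma 8, for graphs obtained from $H$ by adding edges.

The next queried node is determined by the conditioning. If it is new, it is joined to $Z$ by at most $q$ edges of $H$. The query can end the phase only if this node has height $r-1$, which has probability at most $2^{-b}$ by Lemma 8. So the phase ends within $q$ queries with probability at most $1/40+q2^{-b}\le1/20$.

**Step 4. Adding the phases.** To see layer $L/2$ within $i_0q/2$ queries, the crawler must finish at least half of the $i_0$ phases within $q$ queries each. By Markov's inequality this has probability at most $0.1$. The same bound holds after averaging over the crawler's random bits.

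On a graph satisfying Lemma 7, the crawler outputs a node in a layer $i\ge L/2$ with probability at least $0.4-0.25=0.15$. If its expected cost were at most $i_0q/200$ on all these graphs, it would do so within $i_0q/2$ queries with overall probability at least $0.14-o(1)$. This is a contradiction. Finally,
$$i_0q=\tilde\Omega(L\sqrt q)=\tilde\Omega(\min\{Lw^{1/3},L^2\}),$$
which is the claimed bound. ∎

*Proof of Theorem 1.* Theorem 4 is the lower bound. For $W\le M^{3/4}$, Theorem 3 with $N=1$ and $\delta=1/16$ matches it. For larger $W$, use the lazy walk. The conductance is at least $\min\{\alpha,W/m\}$, so by Cheeger's inequality [20] the walk mixes in $\tilde O((M/W)^2)$ steps. ∎

**Comparison with the random walk.** The saving is in distinct queries, so caching the answers of an ordinary walk does not achieve it.

**Theorem 5.** *On a layered graph satisfying Lemma 7, a lazy simple random walk run from the seed to its $1/4$-mixing time queries $\tilde\Omega(\min\{M,(M/W)^2\})$ distinct nodes in expectation.*

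*Proof.* The Varopoulos–Carne inequality [20] bounds the $t$-step transition probability from $u$ to $v$ by $2\sqrt{\pi(v)/\pi(u)}\,e^{-\mathrm{dist}(u,v)^2/2t}$. The mixing time is therefore at least some $t=\Omega(L^2/\log M)$.

Since $P$ is positive semidefinite, $P^j(x,x)$ is nonincreasing in $j$. By (1), the first $t$ states of the edge walk contain $O(t(1+\sqrt t/W+t/m))$ equal ordered pairs in expectation. By Cauchy–Schwarz and Jensen's inequality, they include $\Omega(\min\{t,W\sqrt t,m\})$ distinct edges in expectation. Each queried node accounts for at most $4d$ of them. ∎

## 5. Discussions

**IRW with only a budget.** A random walk needs only a burn-in length, and IRW can be used in the same way. Given a budget $Q$, run GROW for all powers of two $\lambda\in[Q^{-2},Q]$ and $\ell\le Q$. Repeat each run $\lceil\log_2(1/\delta)\rceil$ times, and discard runs that exceed $Q$ steps. Let $A$ be the union of the returned sets and the seed edge. Call DRAW$(A,Q)$, and then walk $Q$ more steps. The expected cost is $\tilde O(Q)$.

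Suppose $Q$ exceeds $\min_TmT/\Lambda_T$ by a sufficiently large polylogarithmic factor. Then one parameter pair satisfies Theorem 2 and has expected cost at most $Q/2$. Enlarging $A$ preserves the hitting guarantee, and further steps preserve the relative error. So the sampling guarantee holds with failure probability $O(\delta\log(1/\delta))$. If instead $Q$ exceeds the mixing time, the final walk alone gives the usual guarantee.

**Estimating aggregates.** For constant $\alpha$, Theorem 3 estimates the $\pi$-average of a $[0,1]$-valued attribute within $\varepsilon$ using $\tilde O(m/W^{2/3}+\sqrt m/\varepsilon)$ queries. Accepting a sample $v$ with probability $1/k_v$ gives nearly uniform nodes. By (2), a trial of DRAW succeeds with probability $(1\pm\delta)m/(|A|\ell)$. Counting trials therefore estimates $m$, also in the budget-only version.

**Limitations.** Theorems 2 and 3 apply to every connected graph, but we prove optimality only for constant $\alpha$. They give no saving on the two-dimensional grid, where short walks collide too often. On dense graphs, reading all nodes can be cheaper. We have not optimized constants or logarithms, and we report no experiments.

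## 6. Related Work

**Sampling from online social networks.** Zhou, Zhang and Das [1] posed the problem of saving queries through history. Related work on history-dependent walks improves long-run estimation error [2, 3, 4].

Chierichetti and Haddadan [5] prove that uniform sampling can require $\Omega(t_{\rm mix}d_{\rm avg})$ queries, where $d_{\rm avg}$ is the average degree. This is a worst case over graphs of given mixing time and does not conflict with Theorem 1. Ben-Eliezer et al. [6] reduce the amortized cost of many samples under core–periphery assumptions. Ben-Hamou, Oliveira and Peres [7] estimate $m$ from walk intersections in $O(t_{\rm rel}^{3/4}\sqrt{m/d_{\min}})$ steps, where $t_{\rm rel}$ is the relaxation time and $d_{\min}$ the minimum degree.

Lifted chains [18] can remove diffusive slowdown, but the general construction uses the whole graph. Apers [19] prepares a quantum stationary state in $\tilde O(m^{1/3}t_{\rm rel}^{1/3})$ quantum steps. That is a different task, although the bound coincides with ours at $t_{\rm rel}=(m/W)^2$.

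**Random interlacements and walk intersections.** Poisson families of walks come from Sznitman [8] and Bowen [9]. The two-sided description of a soup, and the growth of its cluster, appear in [9, Section 4]. We add the bound on the cost of exploration, the connectivity theorem on finite graphs, and their use for sampling.

Broder et al. [10] join random landmarks by short walks, but they need access to random nodes. Our count of abandoned proposals follows the leader-election argument of [13]. DRAW is a form of Kac's formula, which is used for crawling in [14]. Lemma 5 is a standard second-moment argument, as in [7]. The factor $\sqrt T$ in Lemma 6 parallels Kwok and Lau's bound on the expansion of graph powers [11].

**Query lower bounds.** Many lower bounds assume that the algorithm finds no cycle; see [17]. Chen et al. [16] go beyond the birthday scale for finding directed cycles. Reflection of components of random height functions goes back at least to Benjamini, Häggström and Mossel [15]. Lemma 8 makes this method work under inequality constraints, at a cost linear in their number.

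## 7. Conclusions

On networks whose sparse cuts have at least $W$ edges, history shortens worst-case burn-in by a polynomial factor exactly when $W$ is polynomially large and polynomially below $m^{3/4}$. For $W\le m^{3/4}$ the optimal query cost is $\tilde\Theta(m/W^{2/3})$, and IRW attains it.

It remains open whether a conductance bound $\Phi$ alone permits a comparable saving. Theorem 4 shows that no crawler can do better than $\tilde\Omega(\min\{\Phi^{-2},m^{1/3}\Phi^{-2/3}\})$ in that setting.
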